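\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\nn}{\nonumber}

\begin{document}

\title{The Look-Ahead Bound for Joint Energy Storage Management and Load Scheduling: Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Dong proposed a real-time controller for a residential battery with deferrable loads. Their main theorem states that, on arbitrary inputs, its long-run cost is within $GT/V$ of a $T$-slot look-ahead optimum, where $G$ is a constant and $V$ grows with the battery capacity. We show that this theorem is false, so it cannot be proved at its stated strength. When prices vary and deferrable loads are large enough, no deterministic causal controller meets the bound. The original controller can violate it even without deferrable loads. We then give a short, self-contained proof of a corrected bound. It assumes non-negative prices, a grid that can cover the net demand, and a benchmark that changes the battery level by a prescribed amount in each frame. Its leading term is $G\min\{T,1+T/2\}/V$. Apart from a boundary term that vanishes over long periods, it has two further terms, and neither can be dropped. One is proportional to the energy of the loads that the controller and the benchmark schedule differently. The other disappears when one absolute value is inserted in the storage rule.
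\end{abstract}

\section{Introduction}
A household facing variable prices and renewable supply can lower its bill by storing energy and by postponing loads. Both decisions must be made before the future is known, and both carry costs, namely battery wear and waiting time. A guarantee that holds on every input sequence is therefore valuable.

Lyapunov optimization \cite{NeelyBook} is a standard tool for such problems. It has been applied to storage control \cite{Urgaonkar,Huang} and to storage with aggregate flexible demand \cite{Sun}, mostly under statistical assumptions. For arbitrary inputs, Neely \cite{NeelyUniv} developed the comparison with a policy that sees $T$ slots ahead. Delay-tolerant demand on arbitrary inputs is treated in \cite{NeelyTehrani}. Other worst-case analyses of storage bound the competitive ratio \cite{Chau,Lechowicz} or the regret against a class of policies \cite{Asgari}.

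Li and Dong used the look-ahead comparison for storage alone \cite{LiDongJSAC}, for storage with individually scheduled loads \cite{LiDong}, and for storage with energy selling \cite{LiDongBi}. This paper concerns only \cite[Theorem~1]{LiDong}. Our aim was a simpler proof of that theorem at full strength. That aim cannot be met, because the theorem is false. We know of no earlier correction.

Our results are as follows. 1) We give two counterexamples with different causes. One applies to every deterministic causal controller, and the other to the storage rule of \cite{LiDong}. 2) We prove a corrected bound for the original algorithm and for a repaired version. We assume non-negative prices, enough grid capacity to leave the battery idle, and the per-frame energy balance of the benchmark that is used in the proof in \cite{LiDong}. 3) Under these assumptions, the repaired version attains the claimed long-run gap when no load is deferrable, and about half of it for large $T$.

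The skeleton of our proof is Neely's \cite{NeelyUniv,NeelyBook}: use auxiliary variables, compare with the benchmark in each slot, and freeze the queues over a frame. The shifted battery queue goes back to \cite{Urgaonkar,Huang}, and the model and parameters are those of \cite{LiDong}. Our argument is shorter than that of \cite{LiDong} in three ways. It needs no intermediate optimization problems or equivalence proofs. One vector inequality replaces the separate one-slot and $T$-slot estimates for four queues. Finally, a tangent line and a completed square replace both Jensen's inequality and the estimate of queue growth.

Sections~\ref{sec:model} to~\ref{sec:alg} give the model, the benchmark and the algorithm. Section~\ref{sec:perf} states the results, Section~\ref{sec:num} gives small numerical instances, and Section~\ref{sec:concl} concludes. The proofs are in the appendices and use no result from the works cited.

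\emph{Notations}: We write $[x]^+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. Table~\ref{tab} lists the recurring symbols.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
$\rho_t,\lambda_t,W_t$ & intensity, duration and energy of load $t$\\ \hline
$d_t,\hat d,d^{\max}$ & delay, largest deadline, limit on mean delay\\ \hline
$S_t,P_t$ & renewable supply, price\\ \hline
$\ell_t,n_t$ & scheduled demand, net demand $\ell_t-S_t$\\ \hline
$b_t,B_t,B_c$ & battery inflow, level, usable capacity\\ \hline
$T_o,T,M$ & period length, frame length, number of frames\\ \hline
$V,\alpha,\mu$ & positive weights\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
We use the model of \cite{LiDong} on the slots $t=0,\ldots,T_o-1$.

\subsection{Load Scheduling}
The load arriving in slot $t$ draws $\rho_t\ge0$ per slot for $\lambda_t\ge1$ consecutive slots, so its energy is $W_t=\rho_t\lambda_t$. It starts after a delay $d_t\in\{0,\ldots,d_t^{\max}\}$, where $d_t^{\max}\le\hat d$. The demand in slot $t$ is
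\begin{equation}\label{eq:demand}
\ell_t=\sum_{j=0}^{t}\rho_j\ind{j+d_j\le t<j+d_j+\lambda_j}.
\end{equation}
The mean delay $\overline{d_w}=\frac1{T_o}\sum_td_t$ has a limit $d^{\max}\in[0,\hat d]$ and a cost $C_d(\overline{d_w})$.

\subsection{Energy Sources and Storage}
The user buys $E_t\in[0,E_{\max}]$ at a price $P_t\in[P_{\min},P_{\max}]$, where $P_{\min}\ge0$ and $P_{\max}>0$. Renewable energy $S_t\ge0$ serves the demand first. Put $n_t=\ell_t-S_t$.

The battery takes $Q_t\ge0$ from the grid and $S_{r,t}\in[0,[-n_t]^+]$ from the renewable surplus, with $Q_t+S_{r,t}\le R_{\max}$. It releases $D_t\in[0,D_{\max}]$, and it cannot charge and discharge in the same slot. With $b_t=Q_t+S_{r,t}-D_t$, its level obeys $B_{t+1}=B_t+b_t$. The level starts in $[B_{\min},B_{\max}]$ and must stay there. Put
\[
B_c=B_{\max}-B_{\min},\qquad \Gamma_u=\max\{R_{\max},D_{\max}\}.
\]

A charging slot has an entry cost $C_{\rm rc}\ge0$, and a discharging slot has an entry cost $C_{\rm dc}\ge0$. There is also a usage cost $C_u(\overline{x_u})$, where $\overline{x_u}=\frac1{T_o}\sum_t|b_t|$. The functions $C_u$ and $C_d$ are convex, non-decreasing and differentiable. Additive constants cancel in all our comparisons, so we take $C_u(0)=C_d(0)=0$.

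\subsection{Supply and Demand Balance}
Supply meets demand when $E_t-Q_t+D_t=[n_t]^+$. Hence, at net demand $n$, the possible inflows $b$ form the interval
\[
I(n)=\big[-\min\{D_{\max},[n]^+\},\ \min\{R_{\max},E_{\max}-n\}\big].
\]
The cheapest way to realize $b$ uses the renewable surplus first and buys $[n+b]^+$. We may therefore treat $b$ as the only energy decision, with slot cost
\[
c_t(n,b)=P_t[n+b]^++C_{\rm rc}\ind{b>0}+C_{\rm dc}\ind{b<0}.
\]
The algorithm of \cite{LiDong} always has the option of an idle battery. Accordingly, we assume throughout that the controller's demand satisfies
\begin{equation}\label{eq:idle}
n_t\le E_{\max},\quad\text{that is,}\quad 0\in I(n_t).
\end{equation}

\section{Joint Storage Management and Load Scheduling: Problem Formulation}\label{sec:problem}
\subsection{System Cost}
The objective, under the constraints above, is
\begin{equation}\label{eq:cost}
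u=\frac1{T_o}\sum_{t=0}^{T_o-1}c_t(n_t,b_t)+C_u(\overline{x_u})+\alpha C_d(\overline{d_w}).
\end{equation}
We call the first two terms the \emph{monetary cost}. The user also chooses a target $\Delta_u$ for $B_{T_o}-B_0$. Put $\delta=\Delta_u/T_o$.

\subsection{Look-Ahead Benchmark}
Let $T_o=MT$, and let $F_m=\{mT,\ldots,(m+1)T-1\}$ be the $m$th frame, for $0\le m<M$. The look-ahead value $u_m^{\rm opt}$ of \cite{LiDong} is the minimum of \eqref{eq:cost} with all averages and constraints taken over $F_m$ and with the inputs in $F_m$ known.

A \emph{plan} is a sequence $(\tilde d_t,\tilde b_t)$ with $\tilde d_t\in\{0,\ldots,d_t^{\max}\}$ and $\tilde b_t\in I(\tilde n_t)$, whose mean delay in each frame is at most $d^{\max}$. Here $\tilde n_t=\tilde\ell_t-S_t$, and $\tilde\ell_t$ is the demand \eqref{eq:demand} under the plan's delays. Thus unfinished loads carry over to later frames. Let $\tilde u_m$ be the plan's cost \eqref{eq:cost} with averages taken over $F_m$. The plan is \emph{balanced} if
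\begin{equation}\label{eq:bal}
\sum_{t\in F_m}\tilde b_t=T\delta\quad\text{for every }m.
\end{equation}

The definition in \cite{LiDong} leaves the conditions at frame boundaries open, while the proof there treats the optimum as satisfying \eqref{eq:bal}. Our upper bound holds against every balanced plan, even one that knows the entire future and ignores the capacity. In particular, it holds with $\tilde u_m=u_m^{\rm opt}$ when the look-ahead solutions form a balanced plan. Our two main counterexamples hold under any convention at the boundaries.

\section{Joint Storage Management and Load Scheduling: Real-Time Algorithm}\label{sec:alg}
\subsection{Virtual Queues}
Let $\Gamma_d=d^{\max}$. The algorithm uses auxiliary variables $\gamma_{u,t}\in[0,\Gamma_u]$ and $\gamma_{d,t}\in[0,\Gamma_d]$, and four queues:
\begin{equation}\label{eq:queues}
\begin{aligned}
Z_{t+1}&=Z_t+b_t-\delta,\\
H_{u,t+1}&=H_{u,t}+\gamma_{u,t}-|b_t|,\\
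X_{t+1}&=[X_t+d_t-d^{\max}]^+,\\
H_{d,t+1}&=H_{d,t}+\gamma_{d,t}-d_t.
\end{aligned}
\end{equation}
They start from $H_{u,0}=X_0=H_{d,0}=0$ and $Z_0=B_0-A_o$, where
\begin{align*}
A_o&=\underline A+\delta+[-\Delta_u]^+,\\
\underline A&=B_{\min}+VP_{\max}+h+D_{\max},\\
h&=VC_u'(\Gamma_u)+\Gamma_u.
\end{align*}
The initialization $Z_0=0$ of \cite{LiDong} is the case $B_0=A_o$. We always take $0<V\le V_{\max}$, where
\[
V_{\max}=\frac{B_c-R_{\max}-D_{\max}-2\Gamma_u-|\Delta_u|}{P_{\max}+C_u'(\Gamma_u)}.
\]
Put $\Th_t=(Z_t,H_{u,t},\sqrt\mu X_t,\sqrt\mu H_{d,t})$ and $L_t=\frac12\|\Th_t\|^2$.

\subsection{Real-Time Algorithm}
The storage decision minimizes
\[
\Phi_t(n,b)=Vc_t(n,b)+Z_tb-H_{u,t}\,\psi(b).
\]
We consider two rules. The \emph{original rule} has $\psi(b)=b$, and the \emph{repaired rule} has $\psi(b)=|b|$. Algorithm~\ref{alg} gives the full procedure. Ties may be broken in any way.

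\begin{algorithm}[t]
\caption{Scheduling and storage control in slot $t$}\label{alg}
\begin{enumerate}
\item Choose $d_t\in\{0,\ldots,d_t^{\max}\}$ to minimize
\[
\mu(X_t-H_{d,t})d-\rho_t(Z_t-|H_{u,t}|)\ind{d=0}.
\]
\item Choose $\gamma_{u,t}\in[0,\Gamma_u]$ to minimize $VC_u(\gamma)+H_{u,t}\gamma$, and $\gamma_{d,t}\in[0,\Gamma_d]$ to minimize $V\alpha C_d(\gamma)+\mu H_{d,t}\gamma$.
\item Choose $b_t\in I(n_t)$ to minimize $\Phi_t(n_t,b)$.
\item Update the queues by \eqref{eq:queues}.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:feas}
Under either rule, $B_t\in[B_{\min},B_{\max}]$ and $|H_{u,t}|\le h$ for $t\le T_o$. Moreover, for $t<T_o$,
\begin{equation}\label{eq:size}
VP_t+|Z_t|+|H_{u,t}|\le2B_c.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:feas}.
\end{IEEEproof}

\subsection{Discussions}
1) With the original rule and a common deadline $d_t^{\max}=\hat d$, this is Algorithm~1 of \cite{LiDong}.\footnote{In \cite{LiDong}, the constants $G$ and $\Gamma_d=\min\{d_t^{\max},d^{\max}\}$ are written with $d_t^{\max}$, so the theorem there presumes a common deadline. Our constants agree with them in that case. For varying deadlines we use the fixed range $[0,d^{\max}]$ for $\gamma_{d,t}$. All our counterexamples have a common deadline.} Steps 1 and 2 are its subproblems $\mathbf{P4_{a1}}$, $\mathbf{P4_{b1}}$ and $\mathbf{P4_{a2}}$. Since $E_t+S_{r,t}=[n_t]^++b_t$, the objective of its subproblem $\mathbf{P4_{b2}}$ is $\Phi_t(n_t,b_t)$ plus a constant.

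2) Both rules take constant time per slot. It suffices to test $0$, the two ends of $I(n_t)$, and $-n_t$ if it lies in $I(n_t)$.

3) As in \cite{LiDong}, the limit on the mean delay is pursued only through $X_t$. We make no claim about how closely it is met.

\section{Performance Analysis}\label{sec:perf}
\subsection{The Claimed Bound}
Let $u^*(V)$ be the cost \eqref{eq:cost} of Algorithm~\ref{alg}. Define
\begin{align*}
G={}&\tfrac12\max\{(R_{\max}-\delta)^2,(D_{\max}+\delta)^2\}+\tfrac12\Gamma_u^2\\
&+\tfrac\mu2\max\{(d^{\max})^2,(\hat d-d^{\max})^2\}+\tfrac\mu2\hat d^{\,2},
\end{align*}
and define the boundary term
\[
\beta(x,d)=\frac{L_0-L_{T_o}}{VT_o}-\frac{C_u'(x)H_{u,T_o}+\alpha C_d'(d)H_{d,T_o}}{T_o}.
\]
Theorem~1 of \cite{LiDong} asserts that the original rule satisfies
\begin{equation}\label{eq:claim}
u^*(V)-\frac1M\sum_mu_m^{\rm opt}\le\frac{GT}V+\beta(\Gamma_u,\Gamma_d)
\end{equation}
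on all inputs, and that the left side is at most $GT/V$ in the limit $T_o\to\infty$.

The boundary term is small whatever the final queues are. Apply $-aH^2/2-pH\le p^2/(2a)$ to $H_{u,T_o}$ with $a=1/V$, and to $H_{d,T_o}$ with $a=\mu/V$. For all $x\in[0,\Gamma_u]$ and $d\in[0,\hat d]$, this gives
\begin{equation}\label{eq:K}
\beta(x,d)\le K/T_o,
\end{equation}
where
\[
K=\frac{Z_0^2}{2V}+\frac V2\Big(C_u'(\Gamma_u)^2+\frac{\alpha^2}{\mu}C_d'(\hat d)^2\Big).
\]
Since $|Z_0|\le2B_c$ by \eqref{eq:size}, $K$ stays bounded as $T_o$ grows.

\subsection{Algorithm Performance}
Given a plan, define
\[
\overline{W_f}=\frac1{T_o}\sum_{t:\,d_t\ne\tilde d_t}W_t,\qquad
\epsilon_s=\frac{6B_c}V\,\overline{W_f}.
\]
Thus $\overline{W_f}$ is the energy per slot of the loads that the plan and the algorithm schedule differently. Also put
\[
\epsilon_b=\begin{cases}2D_{\max}\big(C_u'(\Gamma_u)+\Gamma_u/V\big)&\text{(original rule)},\\
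0&\text{(repaired rule)}.\end{cases}
\]

\begin{theorem}\label{thm}
Let $T_o=MT$, $0<V\le V_{\max}$ and $\tau=\min\{T,1+T/2\}$. Let the inputs be arbitrary, subject to non-negative prices and \eqref{eq:idle}. Under either rule, and for every balanced plan,
\begin{equation}\label{eq:main}
u^*(V)-\frac1M\sum_m\tilde u_m\le\frac{G\tau}V+\beta(\overline{x_u},\overline{d_w})+\epsilon_s+\epsilon_b,
\end{equation}
and $\beta(\overline{x_u},\overline{d_w})\le K/T_o$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm}, use the repaired rule, with delays chosen by Step~1 or in any other way. Compare it with any inflows $\tilde b_t\in I(n_t)$ that serve the same demands and satisfy \eqref{eq:bal}. Its monetary cost exceeds their mean monetary cost over the frames by at most $G\tau/V+K/T_o$.
\end{corollary}
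\begin{IEEEproof}
The variables $b_t$, $\gamma_{u,t}$, $Z_t$ and $H_{u,t}$ depend on the loads only through $\ell_t$. Apply Theorem~\ref{thm} with $\hat d=0$ to loads of intensity $\ell_t$ and duration one. Then $\epsilon_s=\epsilon_b=0$, and $G$ and $K$ do not increase.
\end{IEEEproof}

\emph{Remark}: Suppose that $\hat d=0$ and that the look-ahead solutions form a balanced plan. Then the repaired rule meets the long-run claim of \cite{LiDong}, because $\tau\le T$. It also meets \eqref{eq:claim} whenever $H_{u,T_o}\le0$. The original rule meets \eqref{eq:claim} if in addition $C_u\equiv0$ and $T\ge10$, because then $V\epsilon_b\le4G$ and $\tau+4\le T$.

\subsection{Necessity of the Extra Terms}
We first show that no change of algorithm rescues \eqref{eq:claim}.

\begin{proposition}\label{prop:sched}
Let $d_t^{\max}=\hat d=d^{\max}=1$, $T=2$, $\Delta_u=0$ and $0<\rho\le E_{\max}$. For every deterministic causal controller and every $M$, there is an input with mean load $\rho/2$ on which the controller's cost $u$ satisfies
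\begin{align}
u-\frac1M\sum_mu_m^{\rm opt}\ge{}&\frac{(P_{\max}-P_{\min})\rho}4\nn\\
&-\frac{P_{\max}D_{\max}}2-\alpha C_d(\tfrac12).\label{eq:lower}
\end{align}
If the controller does not depend on $T_o$, then one infinite input works for all $M$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sched}.
\end{IEEEproof}

\emph{Remark}: By \eqref{eq:K}, the right side of \eqref{eq:claim} is at most $2G/V+K/2$, which involves neither $\rho$ nor $E_{\max}$. Also, Algorithm~\ref{alg} does not depend on $T_o$ when $\Delta_u=0$. So if $P_{\min}<P_{\max}$ and $\rho=E_{\max}$ is large, both \eqref{eq:claim} and its limiting form fail, for any battery and any cost functions.

The plan used in the proof is balanced and has $\overline{W_f}=\rho/2$. Hence a term linear in $\overline{W_f}$ is unavoidable, with a coefficient of at least $(P_{\max}-P_{\min})/2$. For $V=V_{\max}$, our coefficient $6B_c/V$ tends to $6(P_{\max}+C_u'(\Gamma_u))$ as the capacity grows. We do not claim that it is optimal, and \eqref{eq:main} is informative only when a small share of the load is scheduled differently.

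The original rule also fails for a reason unrelated to scheduling.

\begin{proposition}\label{prop:storage}
Let $\hat d=\Delta_u=Z_0=0$, $R_{\max}=D_{\max}=1$, $E_{\max}=2$, $C_{\rm rc}=C_{\rm dc}=\frac12$, and $C_u(x)=kx^2$ with $k>0$. Let $\rho_t=\lambda_t=1$ and $S_t=0$, with $P_t=1$ for even $t$ and $P_t=3$ for odd $t$. If $2<V\le V_{\max}$ and $T$ is even, then $u_m^{\rm opt}\le2$ for all $m$, whereas the original rule has
\[
\lim_{M\to\infty}u^*(V)=k+\tfrac32.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:storage}.
\end{IEEEproof}

\emph{Remark}: Here $G=1$ and the long-run gap is at least $k-\frac12$, however large the battery is. Taking $k=1$ and $V>2T$ refutes the limiting claim, and by \eqref{eq:K} it refutes \eqref{eq:claim} for large $M$. Since $\epsilon_b=4k+2/V$, this term has the right order in $k$.

The two examples expose the same step in \cite[Appendix~E]{LiDong}, where the look-ahead decisions are substituted into the algorithm's drift bound. That step requires the algorithm to do at least as well as those decisions on the per-slot drift-plus-cost expression. But the look-ahead solution may serve a different demand, and Steps 1 and 3 do not minimize that expression. In particular, the expression contains $-H_{u,t}|b|$, while the original rule uses $-H_{u,t}b$.

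\section{Numerical Examples}\label{sec:num}
The following instances can be checked by hand. All have $\Delta_u=Z_0=S_t=0$ and $R_{\max}=D_{\max}=\lambda_t=\alpha=\mu=1$.

\subsection{A Two-Slot Violation}
Let $d_t^{\max}=\hat d=d^{\max}=1$, $C_u(x)=C_d(x)=x^2$, $P_{\max}=3$, $B_c=9$ and $V=V_{\max}=1$. Then $G=2$ and $K=4$. For $T_o=T=2$, the right side of \eqref{eq:claim} is at most $6$.

Take $E_{\max}=20$, loads $(20,0)$ and prices $(2,1)$. With all queues at zero, the closed form of \cite{LiDong} serves the first load at once. It buys at least $19$ units at price $2$, so $u^*(V)\ge19$. Waiting one slot with an idle battery costs $10.25$. The gap is therefore at least $8.75$.

\subsection{Effect of Frame Boundaries}
Some condition such as \eqref{eq:bal} is needed. Take $\hat d=0$, $T=1$, $E_{\max}=2$, unit loads, unit prices and no battery costs. If each frame could start with a full battery and end at any level, then $u_m^{\rm opt}=0$. Every feasible controller pays at least $1-B_c/T_o$, so the limiting claim would fail for $V>G$.

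\subsection{Effect of the Boundary Term}
The arguments of $\beta$ in \eqref{eq:main} cannot be replaced by $(\Gamma_u,\Gamma_d)$. Take $\hat d=0$, $V=1$, $T_o=T=E_{\max}=2$, unit prices, loads $(\frac14,0)$, no entry costs, and $C_u(x)=20([x-\frac12]^+)^2$. Break the first tie by $\gamma_{u,0}=0$, as \cite{LiDong} does.

Both rules give $b_0=-\frac14$, $b_1=0$ and $\gamma_{u,1}>\frac12$. Hence $H_{u,2}>\frac14$, and the right side of \eqref{eq:claim} is below $2-\frac{20}8=-\frac12$. The gap to the idle plan is $-\frac18$, although $\epsilon_s=\epsilon_b=0$ for the repaired rule.

\section{Conclusion}\label{sec:concl}
The look-ahead guarantee of \cite{LiDong} is false, and no deterministic causal controller provides it in general. With non-negative prices, enough grid capacity and a balanced benchmark, a short argument gives a corrected bound with two extra terms. One absolute value in the storage rule removes one of them. The other reflects the cost of committing a load before future prices are known, and a larger battery does not remove it.

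\appendices

\section{Proof of Proposition~\ref{prop:feas}}\label{app:feas}
\begin{IEEEproof}
The queue $H_{u,t}$ moves by at most $\Gamma_u$ per slot. If it is positive, then $\gamma_{u,t}=0$ and it does not rise. If it is below $-VC_u'(\Gamma_u)$, then $\gamma_{u,t}=\Gamma_u$ and it does not fall. So $-h\le H_{u,t}\le\Gamma_u\le h$.

We have $B_t=Z_t+A_t$, where $A_t=A_o+\delta t$ lies in $[\underline A,\underline A+|\Delta_u|]$ for $t<T_o$. The condition $V\le V_{\max}$ reads
\[
\underline A+|\Delta_u|+\Gamma_u+R_{\max}\le B_{\max}.
\]
By \eqref{eq:idle}, $\Phi_t(n_t,b_t)\le\Phi_t(n_t,0)$. If $b_t>0$, this forces $Z_t\le H_{u,t}\le\Gamma_u$, so $B_{t+1}\le B_{\max}$. If $b_t<0$, it forces $Z_t\ge-VP_{\max}-h$, so $B_{t+1}\ge B_{\min}$. By induction, $B_t\in[B_{\min},B_{\max}]$.

Since $A_t$ lies in the same interval, $|Z_t|\le B_c$. Also $VP_{\max}+h\le\underline A-B_{\min}\le B_c$, which gives \eqref{eq:size}.
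\end{IEEEproof}

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
\begin{IEEEproof}
Define
\begin{align*}
f_t={}&c_t(n_t,b_t)+C_u(\gamma_{u,t})+\alpha C_d(\gamma_{d,t}),\\
\y_t={}&\big(b_t-\delta,\ \gamma_{u,t}-|b_t|,\\
&\ \ \sqrt\mu(d_t-d^{\max}),\ \sqrt\mu(\gamma_{d,t}-d_t)\big).
\end{align*}
Define $\tilde f_t$ and $\tilde\y_t$ in the same way for the plan. For its auxiliary variables, take the means of $|\tilde b_t|$ and $\tilde d_t$ over the current frame. These lie in $[0,\Gamma_u]$ and $[0,\Gamma_d]$, and they give $\sum_{t\in F_m}\tilde f_t=T\tilde u_m$.

By the definition of $G$, both $\y_t$ and $\tilde\y_t$ have norm at most $\sqrt{2G}$. The vector $\Th_{t+1}$ is $\Th_t+\y_t$ with its third coordinate replaced by the positive part. Since $X_t\ge0$, it follows that
\begin{equation}\label{eq:drift}
\begin{gathered}
L_{t+1}-L_t\le\Th_t\cdot\y_t+G,\\
\|\Th_{t+1}-\Th_t\|\le\sqrt{2G}.
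\end{gathered}
\end{equation}

\emph{1) One slot.} Put $\eta_t=|\ell_t-\tilde\ell_t|$. We claim that
\begin{equation}\label{eq:slot}
Vf_t+\Th_t\cdot\y_t\le V\tilde f_t+\Th_t\cdot\tilde\y_t+e_t,
\end{equation}
where $e_t=2B_c(\eta_t+\rho_t\ind{d_t\ne\tilde d_t})+V\epsilon_b$. Apart from terms common to both sides, the left side is the sum of the two objectives of Step~2, the delay part $\mu(X_t-H_{d,t})d_t$, and the storage part $Vc_t(n_t,b_t)+Z_tb_t-H_{u,t}|b_t|$.

Step~2 minimizes the first two exactly. By Step~1 and \eqref{eq:size}, the delay part exceeds the plan's by at most $2B_c\rho_t\ind{d_t\ne\tilde d_t}$.

For the storage part, let $b'$ be the point of $I(n_t)$ nearest to $\tilde b_t$. The ends of $I(n)$ are $1$-Lipschitz in $n$, so $|b'-\tilde b_t|\le\eta_t$. By \eqref{eq:idle}, $b'$ lies between $0$ and $\tilde b_t$, so its entry cost is no larger. If $b'\le\tilde b_t$, it buys at most $\eta_t$ more than the plan. If $b'>\tilde b_t$, then $b'$ is the left end of $I(n_t)$ and exceeds $-D_{\max}$, so $b'=-[n_t]^+$ and it buys nothing. Step~3 and \eqref{eq:size} now give
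\[
\Phi_t(n_t,b_t)\le\Phi_t(n_t,b')\le\Phi_t(\tilde n_t,\tilde b_t)+2B_c\eta_t.
\]
Under the repaired rule, the storage part is $\Phi_t$. Under the original rule it is $\Phi_t-2H_{u,t}[-b]^+$ with $[-b]^+\in[0,D_{\max}]$, which adds at most $2hD_{\max}=V\epsilon_b$ to the difference. This proves \eqref{eq:slot}.

Moving load $j$ contributes at most $2W_j$ to $\sum_t\eta_t$, and $\rho_j\le W_j$. Hence
\begin{equation}\label{eq:err}
\sum_te_t\le VT_o(\epsilon_s+\epsilon_b).
\end{equation}

\emph{2) One frame.} By \eqref{eq:bal} and the choice of auxiliary variables, $\sum_{t\in F_m}\tilde\y_t=(0,0,a,0)$ for some $a\le0$. Its inner product with any $\Th_s$ is therefore non-positive. Take the middle slot $s=mT+\lfloor T/2\rfloor$. By \eqref{eq:drift} and the Cauchy--Schwarz inequality,
\begin{align}
\sum_{t\in F_m}\Th_t\cdot\tilde\y_t&\le\sum_{t\in F_m}(\Th_t-\Th_s)\cdot\tilde\y_t\le2G\sum_{t\in F_m}|t-s|\nn\\
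&=2G\lfloor T^2/4\rfloor\le GT(\tau-1).\label{eq:frame}
\end{align}

\emph{3) The whole period.} Sum \eqref{eq:slot} over $t$, and use \eqref{eq:drift}, \eqref{eq:err} and \eqref{eq:frame}. After division by $VT_o$,
\begin{equation}\label{eq:sum}
\frac1{T_o}\sum_tf_t\le\frac1M\sum_m\tilde u_m+\frac{G\tau}V+\frac{L_0-L_{T_o}}{VT_o}+\epsilon_s+\epsilon_b.
\end{equation}
Convexity gives $C_u(\gamma_{u,t})\ge C_u(\overline{x_u})+C_u'(\overline{x_u})(\gamma_{u,t}-\overline{x_u})$, and \eqref{eq:queues} gives $\sum_t(\gamma_{u,t}-\overline{x_u})=H_{u,T_o}$. The same holds for $C_d$ at $\overline{d_w}$. Therefore
\[
\sum_tf_t\ge T_ou^*(V)+C_u'(\overline{x_u})H_{u,T_o}+\alpha C_d'(\overline{d_w})H_{d,T_o}.
\]
With \eqref{eq:sum}, this is \eqref{eq:main}. The bound on $\beta$ is \eqref{eq:K}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:sched}}\label{app:sched}
\begin{IEEEproof}
We use a price adversary of the kind that is standard in competitive analysis (see, e.g., \cite{Chau}). Let $S_t=0$ and $\lambda_t=1$. In each frame the arriving loads are $(\rho,0)$, and the first price is $(P_{\min}+P_{\max})/2$. The second price is $P_{\min}$ if the controller serves the load in the first slot, and $P_{\max}$ otherwise. Since the controller is deterministic and causal, this defines a fixed input. If the controller does not depend on $T_o$, neither does this construction.

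Let the plan serve the load in the other slot, give the empty load delay zero, and leave the battery idle. It has mean delay at most $\frac12$, and no demand can cross a frame boundary. So it is feasible in each frame from any battery level, and $u_m^{\rm opt}\le\tilde u_m$.

The controller serves the load at some price $p$ and buys at least $\rho-D_{\max}$ in that slot. It therefore pays at least $p\rho-P_{\max}D_{\max}$ in the frame, and its other costs are non-negative. The plan pays $(p-\frac12(P_{\max}-P_{\min}))\rho$ for energy, and its delay term is at most $\alpha C_d(\frac12)$. Dividing the energy payments by $T=2$ and averaging over the frames gives \eqref{eq:lower}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:storage}}\label{app:storage}
\begin{IEEEproof}
An idle battery gives a mean cost of $2$ in each frame, so $u_m^{\rm opt}\le2$.

Put $Y_t=Z_t-H_{u,t}$, so that $Y_0=0$. The original rule minimizes $(Y_t+VP_t)b+\frac V2\ind{b\ne0}$ over $[-1,1]$. Hence $b_t\in\{0,\pm1\}$. Moreover, $b_t=1$ if $Y_t+VP_t<-V/2$, and $b_t=-1$ if $Y_t+VP_t>V/2$. By \eqref{eq:queues},
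\[
Y_{t+1}=Y_t+b_t+|b_t|-\gamma_{u,t}.
\]
Thus $Y_t$ falls by at most $1$ in any slot, and rises by at least $1$ in a charging slot.

Let $t$ be even. If $Y_t<-3V/2$, the rule charges, so $Y_{t+1}$ and $Y_{t+2}$ are at least $Y_t$. Otherwise both are at least $-3V/2-2$. By induction, $Y_t\ge-3V/2-2$ for all $t$. In odd slots this gives $Y_t+3V\ge3V/2-2>V/2$, so $b_t=-1$.

By Proposition~\ref{prop:feas}, $\sum_tb_t\ge-B_c$. So all but at most $B_c$ even slots have $b_t=1$. Consequently $\overline{x_u}\to1$. Apart from boundedly many exceptions, each pair of slots buys two units at price $1$ and pays two entry costs of $\frac12$. Hence $u^*(V)\to\frac32+k$.
\end{IEEEproof}

\end{document}
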